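\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\title{Early Renewal and the Limits of Online Instance Reservation Above a Base Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cloud user who mixes on-demand and reserved instances can stay within $2-\alpha$ times the offline optimum without knowing future demands, where $\alpha$ is the ratio of the reserved to the on-demand hourly rate. This factor, due to Wang, Li, and Liang, multiplies the whole bill, including instances that are known to be always on. We ask whether it can be confined to the rest of the bill. Suppose that demand never falls below $F\ge1$. We subtract the cost of this base load from both the online and the offline cost, and compare what remains up to an additive constant. Let $\theta>1$ be the reservation period divided by the break-even usage. For every fixed $F$, we show that the best competitive ratio is $\Theta(\min\{1/\alpha,\theta^{F/(F+1)}\})$, provided that the break-even usage spans sufficiently many billing slots (polynomially many in $\theta$). At $\alpha=0$, a single always-on instance thus raises the ratio from a constant to $\Theta(\sqrt\theta)$. The lower bound holds for randomized algorithms with any finite prediction window, and the upper bound is attained deterministically without predictions. As $F$ and the break-even usage grow with $\theta$ fixed, reserving nothing beyond the base load becomes asymptotically optimal.
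\end{abstract}

\section{Introduction}
\label{sec:intro}

Infrastructure-as-a-Service (IaaS) clouds sell instances by the hour and, at a lower price, by long-term reservation. Many users have a {\em base load}: some number $F$ of instances that are always running. Such a user knows that the base load should be reserved, and knows what it will cost. Only the demand above it calls for a decision.

Wang, Li, and Liang \cite{wang13,wang15} showed that reservations can be made online at no more than $2-\alpha$ times the optimal cost, where $\alpha$ is the ratio of the reserved to the on-demand hourly rate. This is the ratio known for a single instance \cite{bahncard}, so on the total bill many instances are no harder than one. The factor, however, applies to the base load as well, and the loss there is real. Even under constant demand, their deterministic algorithm goes back to on-demand instances after every expiry.

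This raises a natural question: Can the guarantee be improved so that the user pays the base load at cost, and loses a constant factor only on the {\em excess} over that cost? We show that no constant works for all price lists, and we determine the order of the best factor. Let $b$ be the break-even usage in billing slots, let $\theta b$ be the reservation period, and put
\begin{equation*}
\Gamma_F=\frac{1}{\alpha+(1-\alpha)\theta^{-F/(F+1)}},\quad
\Gamma_\infty=\frac{1}{\alpha+(1-\alpha)/\theta}.
\end{equation*}
Up to a factor of 2, $\Gamma_F$ equals $\min\{1/\alpha,\theta^{F/(F+1)}\}$. The trivial strategy that reserves only the base load has ratio $\Gamma_\infty$ on the excess. All our ratios allow an additive constant.

We first prove that every online algorithm has ratio at least $\Gamma_F/12$ once $b\ge7(2\theta)^{2F-1}$ (Sec.~\ref{sec:lower}). This holds even if demand takes only the values $F$ and $F+1$, and even if the algorithm is randomized and sees any fixed number of reservation periods ahead. When $F$ and $b$ are large enough in terms of $\theta$ and $\epsilon$, the bound rises to $(1-\epsilon)\Gamma_\infty$, so the trivial strategy is essentially optimal.

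We then give a deterministic algorithm with ratio $O(F^3\Gamma_F)$ that uses no predictions (Sec.~\ref{sec:upper}). It serves bursts by renewing base-load reservations early. The exponent $F/(F+1)$ is therefore exact for every $F\ge1$.

Finally, for $\alpha=0$, we allow a factor $1+\delta$ on the base load (Sec.~\ref{sec:tradeoff}). When $\max\{\theta^{-1/2},1/b\}\le\delta\le1$ and predictions reach at most one period ahead, the best factor on the excess is $\Theta(1/\delta)$. The threshold algorithms of \cite{wang13} attain it, so in this range they can be improved by at most a constant factor.

\section{Cost Management Above a Base Load}
\label{sec:model}

\subsection{Pricing and the Reservation Problem}

We use the model of \cite{wang13} and call a billing slot an hour. An on-demand instance costs $p$ per hour. A reservation costs 1, lasts $\tau$ hours, and lowers the hourly rate of one instance to $\alpha p$, where $0\le\alpha<1$. Integer demands $d_1,\dots,d_T$ arrive one per hour. An online algorithm with {\em prediction window} $w\ge0$ knows $d_1,\dots,d_{t+w}$ when it acts at hour $t$.

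A {\em schedule} is a nondecreasing integer function $N(t)$ that counts the reservations made up to hour $t$, with $N(t)=0$ for $t\le0$. It has $x_t=N(t)-N(t-\tau)$ active reservations at hour $t$. In total it makes $n=N(T)$ reservations and uses $o=\sum_t(d_t-x_t)^+$ on-demand instance-hours. Define
\begin{equation}
b=\frac{1}{(1-\alpha)p},\qquad \theta=\frac{\tau}{b},\qquad a=\frac{\alpha}{1-\alpha}.
\end{equation}
We assume $b\ge1$. We also assume $\theta>1$, since otherwise reserving never pays. In units of $(1-\alpha)p$, the schedule costs
\begin{equation}
C=bn+o+a\sum_{t=1}^T d_t .
\end{equation}

We use the following result. The algorithm in it depends on the prices only through $b$ and $\tau$.

\begin{lemma}[\cite{wang13}, Lemma 2 and Proposition 1 with $\alpha=0$]
\label{lem:wll}
For any demand sequence, let $C^*$ be the minimum of $bn+o$ over all schedules. The deterministic online algorithm $A_\beta$ of \cite{wang13} satisfies $bn\le C^*$ and $bn+o\le2C^*$.
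\end{lemma}

\subsection{Competitiveness on the Excess Cost}

From now on, the user knows an integer $F\ge1$ with $d_t\ge F$ for all $t$. At the price of a fully used reservation, this base load costs $B=FT(a+1/\theta)$. Let $G=\sum_t(d_t-F)$. The {\em excess cost} of a schedule is
\begin{equation}
\label{eq:excess}
X=C-B=bn-FT/\theta+o+aG .
\end{equation}
An optimal offline schedule OPT minimizes both $C$ and $X$.

\begin{definition}
An online algorithm $A$ is {\em $c$-competitive above base load $F$} if
\begin{equation}
\E[X_A]\le c\,X_\OPT+c_0
\end{equation}
for all demand sequences with $d_t\ge F$. The constant $c_0$ may depend on $p,\alpha,\tau,F$, and $w$, but not on $T$ or the demands.
\end{definition}

The constant absorbs reservations that are left over when the sequence ends. Our lower bounds hold for every $c_0$.

Since $\tau n+o\ge\sum_td_t$ and $\theta>1$, every schedule has $X\ge(a+1/\theta)G$. The strategy {\em Base-only} reserves $F$ instances every $\tau$ hours and serves everything else on demand. It has $X\le(1+a)G+Fb$, and is therefore competitive with ratio
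\begin{equation}
\label{eq:trivial}
\frac{1+a}{a+1/\theta}=\Gamma_\infty\le\min\{1/\alpha,\theta\}.
\end{equation}

\subsection{Separating the Base Load and Its Inefficiency}

One might renew the base load every $\tau$ hours and run $A_\beta$ on $d_t-F$. In the worst case this gains nothing over Base-only, even if $A_\beta$ is replaced by an optimal offline algorithm.

To see why, let $b\ge2$, and let one extra instance be needed for a single hour every $\tau-1$ hours. A separate reservation covers at most two of these spikes, so each spike costs at least $1+a$. The user can instead renew one base-load reservation at every spike, an hour before it is due. The old and new reservations then overlap exactly on the spike, which costs only $a+1/\theta$.

The real decision is thus {\em when to renew}. The next lemma, proved in Appendix~\ref{app:normal}, bounds the excess cost in terms of such overlaps. We set $d_t=F$ for $t>T$.

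\begin{lemma}
\label{lem:normal}
Every schedule $N$ has a {\em normal form} $N'$, a schedule defined for all hours, with the following properties. For $t\le T$, the value $N'(t)$ depends only on $N(1),\dots,N(t)$. For all $t\ge1$, we have $x'_t=N'(t)-N'(t-\tau)\ge F$. Finally, the {\em overlap} $V=\sum_{t\ge1}(x'_t-F)$ and the {\em shortfall} $U=\sum_{t\ge1}(d_t-x'_t)^+$ satisfy
\begin{equation}
\label{eq:normal}
V/\theta+U+aG\le X,
\end{equation}
where $X$ is the excess cost of $N$.
\end{lemma}

\section{Lower Bounds for Randomized Strategies}
\label{sec:lower}

An early renewal makes the next expiry earlier too. The hours that it skips in the renewal cycle can no longer be covered cheaply by the same sequence of reservations. We exploit this by presenting a short burst that may be followed, some periods later, by a much longer burst at the same point of the cycle. All burst lengths are given the same expected volume, a device familiar from lower bounds for interval scheduling and call control \cite{lipton,awerbuch}.

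\subsection{The Random Demand Sequence}

Choose positive integers $f,D,m,s,\ell$ and $Q\ge2$ with
\begin{equation}
\label{eq:params}
fD\le F,\quad \gamma:=\frac{m}{fs}<1,\quad 2\ell\max\{s,Q^{m-1}\}\le b .
\end{equation}
Let $\ell_j=\ell Q^j$ and $K=1+\lceil w/\tau\rceil$. The sequence has $T=(W+1)(mK+2)\tau$ hours and contains $W$ {\em waves}. Wave $k\in\{1,\dots,W\}$ starts at
\begin{equation}
t_k=k(mK+2)\tau-ks\ell .
\end{equation}
It has an independent random height $H_k\in\{0,\dots,m-1\}$, with $\Pr[H_k\ge j]=Q^{-j}$ for $j<m$. For each $j=0,\dots,H_k$, it has a {\em burst} on the hours
\begin{equation}
t_k+jK\tau+u,\qquad 0\le u<\ell_j .
\end{equation}
Demand is $F+D$ during bursts and $F$ otherwise. Thus
\begin{equation}
\bar G:=\E[G]=WDm\ell .
\end{equation}
The bursts of wave $k$ lie in
\begin{equation*}
I_k=[\,t_k-\tau,\ t_k+(m-1)K\tau+\tau).
\end{equation*}
Since $s\ell<\tau$, these intervals are disjoint and lie in $[1,T]$.

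\subsection{Performance Analysis}

We first show that an online algorithm can save, in expectation, at most $F\ell$ of the $Dm\ell$ extra instance-hours in a wave.

\begin{lemma}
\label{lem:online}
Every online algorithm $A$ with prediction window $w$ satisfies
\begin{equation*}
\E[X_A]\ge\bar G\Big(1+a-\frac{F}{Dm}\Big).
\end{equation*}
\end{lemma}

{\bf Proof:}
Consider the normal form of the schedule of $A$, and let $V_k$ and $U_k$ be its overlap and shortfall within $I_k$. Condition on the random choices of $A$ and on all heights other than $H_k$. Let $\hat N$, $\hat x_t$, and $\hat V_k$ refer to the normal form when $H_k=m-1$.

If $H_k\ge j$, the demands agree with that case before hour $t_k+(j+1)K\tau$. Since $K\tau\ge\tau+w$, the normal form then agrees with $\hat N$ through the end of burst $j$.

Let $\mu_j$ be the average of $\hat N$ over burst $j$, and let $\mu_{-1}=\hat N(t_k-\tau)-(K-1)F$. We claim that
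\begin{equation}
\label{eq:avg}
\frac1{\ell_j}\sum_{t\,\in\,\text{burst }j}(\hat x_t-F)\le\mu_j-\mu_{j-1}-KF .
\end{equation}
For $j=0$, this follows from $\hat N(t-\tau)\ge\hat N(t_k-\tau)$. For $j\ge1$, use
\begin{equation*}
\hat N(t-\tau)\ge\hat N(t-K\tau)+(K-1)F .
\end{equation*}
As $t$ runs over burst $j$, the hour $t-K\tau$ runs over burst $j-1$ and then over later hours. Since $\hat N$ is nondecreasing, its average there is at least $\mu_{j-1}$, which gives \eqref{eq:avg}.

Let $S$ be the sum of $x'_t-F$ over the bursts of wave $k$ that actually occur. Because $\ell_j\Pr[H_k\ge j]=\ell$, the bounds \eqref{eq:avg} telescope:
\begin{equation}
\label{eq:tele}
\E[S]\le\ell\,(\mu_{m-1}-\mu_{-1}-mKF).
\end{equation}
For every integer $u$ with $\ell_{m-1}\le u<\tau$, we have $\mu_{m-1}\le\hat N(t_k+(m-1)K\tau+u)$ and $\hat N(t_k-\tau)\ge\hat N(t_k-2\tau+u)$. Hence
\begin{equation*}
\mu_{m-1}-\mu_{-1}-mKF\le F+\sum_{i=-1}^{(m-1)K}(\hat x_{t_k+i\tau+u}-F).
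\end{equation*}
There are at least $\tau/2$ such $u$, and their sums involve disjoint sets of hours in $I_k$. Averaging over $u$ bounds the left side by $F+2\hat V_k/\tau$. Moreover, $\hat V_k\le Q^{m-1}\E[V_k]$. By \eqref{eq:params} and \eqref{eq:tele},
\begin{equation*}
\E[S]\le F\ell+\frac{2\ell Q^{m-1}}{\tau}\E[V_k]\le F\ell+\E[V_k]/\theta .
\end{equation*}
Since $\E[U_k]\ge Dm\ell-\E[S]$, we obtain
\begin{equation*}
\E[V_k/\theta+U_k]\ge(Dm-F)\ell .
\end{equation*}
Remove the conditioning, sum over $k$, and apply \eqref{eq:normal}.
\qed

An offline schedule can do much better, because it can hold renewals back for exactly those long bursts that will occur.

\begin{lemma}
\label{lem:offline}
With $\pi=\min\{\gamma,(\gamma e^{1-\gamma})^f\}$,
\begin{equation*}
\E[X_\OPT]\le\bar G\Big(a+\frac1{\gamma\theta}+\frac1Q+\pi\Big)+2Fb .
\end{equation*}
\end{lemma}

{\bf Proof:}
We construct $f$ {\em chains} of reservations, each covering every hour at least once, and use $D$ copies of each. The other $F-fD$ base instances are renewed every $\tau$ hours, at no excess cost.

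The last burst of wave $k$ occupies the hours $P_k\tau+v$ with $L_k\le v<R_k$, where
\begin{gather*}
P_k=k(mK+2)+H_kK,\\
L_k=-ks\ell,\qquad R_k=L_k+\ell_{H_k}.
\end{gather*}
Set $P_0=L_0=0$ and $P_{W+1}=\infty$. For $1\le i\le f$ and $0\le k\le W$, define
\begin{equation*}
q_i^k=\max\{L_k,\ \text{the $i$th largest of }R_{k+1},\dots,R_W\},
\end{equation*}
omitting the second term if it does not exist. Then $L_k\le q_i^k\le L_k+\ell_{m-1}$, and
\begin{equation*}
0\le q_i^{k-1}-q_i^k\le s\ell+\ell_{m-1}<\tau .
\end{equation*}

For each integer $P\ge1$, chain $i$ reserves at hour $P\tau+q_i^k$, where $P_k\le P<P_{k+1}$, as long as this hour is at most $T$. Two more reservations, at hours $1$ and $\tau+1$, cover the beginning. The chain covers every hour. It also covers hour $P_k\tau+v$ twice whenever $q_i^k\le v<q_i^{k-1}$. It makes at most $(T+Ws\ell)/\tau+2$ reservations, so
\begin{equation}
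\label{eq:fees}
bn-\frac{FT}{\theta}\le\frac{fDWs\ell}{\theta}+2Fb=\frac{\bar G}{\gamma\theta}+2Fb .
\end{equation}

It remains to count on-demand hours. Bursts that are not last in their wave have expected total length $\sum_{j<m-1}\ell_jQ^{-j-1}\le m\ell/Q$ per wave. They contribute at most $\bar G/Q$.

For the last burst of wave $k$, let $Y_k$ be the number of $k'>k$ with $R_{k'}>L_k$, and suppose $Y_k<f$. Given $v\in[L_k,R_k)$, let $i-1$ be the number of $k'>k$ with $R_{k'}>v$. Then $i\le f$ and $q_i^k\le v<q_i^{k-1}$. The whole burst is therefore served by reservations.

The variable $Y_k$ is independent of $H_k$. It is a sum of independent indicators, and
\begin{equation*}
\E[Y_k]\le\sum_{i\ge1}\Pr[Q^{H_1}>is]\le\frac{\E[Q^{H_1}]}{s}\le\frac ms=\gamma f .
\end{equation*}
Markov's inequality gives $\Pr[Y_k\ge f]\le\gamma$, as well as
\begin{equation*}
\Pr[Y_k\ge f]\le\gamma^f\,\E[\gamma^{-Y_k}]\le\gamma^fe^{(1-\gamma)f}.
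\end{equation*}
Since $\E[\ell_{H_k}]\le m\ell$, last bursts contribute at most $\pi\bar G$. Substituting these bounds and \eqref{eq:fees} into \eqref{eq:excess} proves the lemma.
\qed

\begin{proposition}
\label{prop:lower}
Let $A$ be a randomized online algorithm with a finite prediction window that is $c$-competitive above base load $F\ge1$.

(1) If $b\ge7(2\theta)^{2F-1}$, then $c\ge\Gamma_F/12$. This holds even if all demands lie in $\{F,F+1\}$.

(2) For every $\epsilon\in(0,1)$ there are $F_0$ and $b_0$, depending only on $\theta$ and $\epsilon$, such that $c\ge(1-\epsilon)\Gamma_\infty$ whenever $F\ge F_0$ and $b\ge b_0$.
\end{proposition}

{\bf Proof:}
Average the guarantee of $A$ over the random sequence and let $W\to\infty$. Lemmas~\ref{lem:online} and~\ref{lem:offline} give
\begin{equation}
\label{eq:master}
c\ge\frac{1+a-F/(Dm)}{a+1/(\gamma\theta)+1/Q+\pi}.
\end{equation}

For (1), take $f=F$, $D=\ell=1$, $m=2F$, $Q=\lceil\theta\rceil$, and $s=\lceil2e\theta^{1/(F+1)}\rceil$. Then $\gamma=2/s$. Since $s\le7\theta$ and $Q\le2\theta$, condition \eqref{eq:params} holds. With $\eta=\theta^{-F/(F+1)}$,
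\begin{equation*}
\frac1{\gamma\theta}\le\Big(e+\frac12\Big)\eta,\qquad\frac1Q\le\eta,\qquad\pi\le(e\gamma)^F\le\eta .
\end{equation*}
Therefore
\begin{equation*}
c\ge\frac{a+1/2}{a+6\eta}\ge\frac{1+a}{12(a+\eta)}=\frac{\Gamma_F}{12}.
\end{equation*}

For (2), fix a rational $\gamma\in(0,1)$ with $1/\gamma\le1+\epsilon/4$. As $\gamma e^{1-\gamma}<1$, we can choose $f$ and $Q$ so that both $\pi$ and $1/Q$ are at most $\epsilon/(4\theta)$. Choose $m\ge8f/\epsilon$ and $s$ with $m/(fs)=\gamma$. Set $\ell=1$, $F_0=f$, and $b_0=2\max\{s,Q^{m-1}\}$. For $F\ge F_0$, take $D=\lfloor F/f\rfloor$, so that $F/D\le2f$. Now \eqref{eq:master} gives
\begin{equation*}
c\ge\frac{1-\epsilon/4}{1+3\epsilon/4}\,\Gamma_\infty\ge(1-\epsilon)\Gamma_\infty .
\end{equation*}
\qed

\section{A Matching Deterministic Strategy for Fixed $F$}
\label{sec:upper}

We now show that the exponent $F/(F+1)$ can be achieved. Assume for the moment that $\tau\ge F+1$, and put
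\begin{equation}
\lambda=\lfloor\theta^{1/(F+1)}\rfloor,\quad Z=\frac{2F\tau}{\lambda},\quad\Delta=\Big\lfloor\frac{\tau}{F+1}\Big\rfloor .
\end{equation}

\subsection{The Early Renewal Algorithm}

We split the demand in two. The {\em upper part} $(d_t-2F)^+$ is served by $A_\beta$, with its own reservations. The {\em lower part} $\min\{d_t,2F\}$ is served by Algorithm~\ref{alg:renew}. We call the combination {\em Early Renewal}.

Algorithm~\ref{alg:renew} works in {\em epochs}. An epoch consists of {\em rounds} of $\tau$ hours, followed by a pause of $\Delta$ hours. The algorithm maintains $F$ chains of reservations. Chain $j$ is due for renewal at hour $y_j$ of the round, where $y_j=\tau+1$ means the first hour of the next round.

Each unit of demand above $F$ is given a label. If the chain with that label has not yet been renewed, the unit pulls its renewal up to $\lambda$ hours earlier. A unit that the chains still do not cover is a {\em miss}. After $Z$ misses, the algorithm finishes the round and starts afresh at a different point of the cycle.

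\begin{algorithm}
\caption{One Epoch of Early Renewal (Lower Part)}
\label{alg:renew}
\algsetup{linenosize=\footnotesize, linenodelimiter=.}
\begin{algorithmic}[1]
\STATE Set $y_j\leftarrow\tau+1$ for $j=1,\dots,F$.
\REPEAT
\STATE Begin a round. Set $\bar y_j\leftarrow y_j$ for all $j$, and reserve one instance for each $j$ with $y_j=\tau+1$.
\FOR{hours $v=1,\dots,\tau$ of the round}
\STATE Let $F+g$ be the lower part of the current demand, and let $h=|\{j:\bar y_j\le v\}|$. Label the $g$ extra units $h+1,\dots,h+g$.
\STATE For each label $j\le F$ with $y_j>v$, set $y_j\leftarrow\max\{v,y_j-\lambda\}$.
\label{lne:pull}
\STATE Reserve one instance for each $j$ with $y_j=v$.
\STATE Count a miss for each label $j$ with $j>F$ or $y_j>v$.
\STATE If the epoch has fewer than $Z$ misses, serve the new ones on demand. In the first hour in which it has at least $Z$, reserve $F$ spare instances, which serve all misses from this hour to the end of the round.
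\ENDFOR
\UNTIL{the epoch has at least $Z$ misses}
\STATE Serve the next $\Delta$ hours with $2F$ new reservations.
\end{algorithmic}
\end{algorithm}

Line~\ref{lne:pull} lowers an initial segment of the values that exceed $v$, by a monotone rule and never below $v$. Hence $y_1\le\dots\le y_F$ at all times. At hour $v$, the chains have $F-h$ old reservations and $|\{j:y_j\le v\}|$ new ones active. The misses are therefore exactly the demand that the chains leave uncovered.

\subsection{Performance Analysis: $O(F^3\Gamma_F)$-Competitiveness}

A large $\lambda$ lets the algorithm follow OPT with few misses. However, a chain that is pulled ahead of OPT pushes later demand onto the next chain, which is then pulled up to $\lambda$ times as far. An error can thus grow by a factor $\lambda^F$. Our choice of $\lambda$ balances the two effects.

In this subsection, $N'$, $x'_t$, $V$, and $U$ refer to the normal form of OPT. The {\em cut hours} of an epoch are the hour just before it starts and the last hour of each of its rounds. The following lemma is proved in Appendix~\ref{app:epoch}.

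\begin{lemma}
\label{lem:epoch}
Consider a completed epoch other than the first. If $x'_t=F$ at all its cut hours, then the shortfall of $N'$ during its rounds is at least $b/2$.
\end{lemma}

The pauses shift the cut hours, so OPT cannot cheaply overlap the cut hours of many consecutive epochs.

\begin{proposition}
\label{prop:upper}
If $\tau\ge F+1$, Early Renewal is competitive above base load $F$ with ratio $49F(F+1)^2\theta^{F/(F+1)}$. For all $F\ge1$, $b\ge1$, and $\theta>1$, either Early Renewal or Base-only has ratio at most $98F(F+1)^2\Gamma_F$.
\end{proposition}

{\bf Proof:}
Write $\Phi=V/\theta+U$. Let $\sigma_1\le\sigma_2\le\cdots$ be the reservation times of $N'$. Since $x'_t\ge F$, we have $\sigma_{k+F}\le\sigma_k+\tau$. Define the possibly empty intervals
\begin{equation*}
J_k=[\sigma_{k+F},\ \sigma_k+\tau).
\end{equation*}
Hour $t$ lies in $J_k$ exactly when $N'(t-\tau)<k\le N'(t)-F$. Hence $\sum_k|J_k|=V$. Also, $|J_k|\le\tau$.

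{\em The upper part.} Form a schedule by keeping reservation $k+2F$ of $N'$ whenever $\sigma_{k+2F}<\sigma_k+\tau$. At hour $t$, all but the $2F$ oldest active reservations of $N'$ satisfy this condition. The new schedule thus leaves at most $U$ instance-hours of the upper part uncovered. Each kept reservation has
\begin{equation*}
|J_k|+|J_{k+F}|=\sigma_k+2\tau-\sigma_{k+2F}>\tau,
\end{equation*}
so at most $2V/\tau$ are kept. By Lemma~\ref{lem:wll}, the value of $bn+o$ for $A_\beta$ is at most $2(2V/\theta+U)\le4\Phi$.

{\em The cost of an epoch.} A completed epoch with $r$ rounds lasts more than $r\tau$ hours. It makes at most $F(r+1)+3F$ reservations and uses fewer than $Z$ on-demand hours. Its contribution to $bn-FT/\theta+o$ is therefore at most
\begin{equation}
\label{eq:epochcost}
Z+4Fb\le6F\tau/\lambda,
\end{equation}
since $\lambda\le\theta$. An unfinished last epoch contributes at most $Z+5Fb$.

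{\em The number of epochs.} Divide the completed epochs after the first into groups of $F+1$ consecutive epochs, with at most $F$ left over. The {\em span} of a group runs from its first cut hour to its last. Spans are disjoint and longer than $\tau$, so each $J_k$ meets at most two of them.

At most $2U/b$ groups contain an epoch with shortfall at least $b/2$. Consider any other group. By Lemma~\ref{lem:epoch}, each of its $F+1$ epochs has a cut hour in some $J_k$. Two of these indices are congruent modulo $F$. Thus there are cut hours $t\in J_k$ and $t'\in J_{k+iF}$ from different epochs, with $i\ge0$.

The intervals $J_{k+jF}-j\tau$, $j=0,\dots,i$, lie end to end, and their union contains both $t$ and $t'-i\tau$. Modulo $\tau$, the difference $t'-t$ is one of $\pm\Delta,\dots,\pm F\Delta$. As $(F+1)\Delta\le\tau$, the hours $t$ and $t'-i\tau$ are at least $\Delta$ apart. It follows that
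\begin{equation*}
\sum_{j=0}^i|J_{k+jF}|\ge\Delta .
\end{equation*}
Each nonempty interval in this sum has left endpoint at most $t'$ and right endpoint greater than $t$, so it meets the span of the group. There are consequently at most $2V/\Delta$ such groups. Since $\Delta\ge\tau/(2(F+1))$, the total number of groups is at most
\begin{equation*}
2U/b+2V/\Delta\le4(F+1)\Phi/b .
\end{equation*}

Combining this with \eqref{eq:epochcost} and the bound for the upper part, we obtain
\begin{equation*}
X_A\le\Big(24F(F+1)^2\frac{\theta}{\lambda}+4\Big)\Phi+aG+c_0,
\end{equation*}
where $c_0$ does not depend on the demands. The first claim follows from $\theta/\lambda\le2\theta^{F/(F+1)}$ and \eqref{eq:normal}.

For the second claim, Base-only has ratio at most $1/\alpha$, and $\min\{1/\alpha,\theta^{F/(F+1)}\}\le2\Gamma_F$. In the remaining case $\tau\le F$, Base-only has ratio at most $\theta\le\tau\le F$, while $\Gamma_F\ge1$.
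\qed

By Propositions~\ref{prop:lower} and~\ref{prop:upper}, for fixed $F$ and $b\ge7(2\theta)^{2F-1}$ the optimal ratio is $\Theta(\Gamma_F)$. Neither randomization nor a finite prediction window changes its order.

\section{Allowing a Surcharge on the Base Load}
\label{sec:tradeoff}

We have so far insisted on a factor of exactly 1 on the base load, whereas \cite{wang13} uses the same factor on both parts of the bill. Between these lie the guarantees
\begin{equation}
\label{eq:trade}
\E[C_A]\le(1+\delta)B+c\,X_\OPT+c_0 .
\end{equation}
In this section $\alpha=0$. For $z\in(0,1]$, the threshold algorithm $A_z$ of \cite{wang13} is $A_\beta$ run with $zb$ in place of $b$.

\begin{proposition}
\label{prop:trade}
Let $\alpha=0$ and $F\ge1$.

(1) For $\delta\in(0,1]$, algorithm $A_\delta$ satisfies \eqref{eq:trade} with $c=1+1/\delta$.

(2) If a randomized algorithm with prediction window $w\le\tau$ satisfies \eqref{eq:trade} with $\delta\ge0$ and $1\le c\le\min\{\sqrt\theta/10,\,b/50\}$, then $\delta\ge1/(1200c)$.
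\end{proposition}

{\bf Proof:}
For (1), let $C^*_\delta$ be the minimum of $\delta bn+o$ over all schedules. By Lemma~\ref{lem:wll}, the cost of $A_\delta$ is
\begin{equation*}
(1-\delta)bn+(\delta bn+o)\le(1+1/\delta)\,C^*_\delta .
\end{equation*}
The normal form of OPT satisfies $\tau N'(T)\le F(T+\tau)+V$. Using it as a candidate schedule gives
\begin{equation*}
C^*_\delta\le\delta(B+Fb+V/\theta)+U\le\delta(B+Fb)+X_\OPT,
\end{equation*}
which proves (1).

For (2), take $f=1$, $D=F$, $m=2$, $s=Q=\lceil24c\rceil\le25c$, and $\ell=\lfloor b/(2s)\rfloor\ge b/(4s)$. These satisfy \eqref{eq:params}. Lemma~\ref{lem:online} gives $\E[X_A]\ge\bar G/2$, and Lemma~\ref{lem:offline} gives
\begin{equation*}
\E[X_\OPT]\le\bar G\Big(\frac{s}{2\theta}+\frac3s\Big)+2Fb\le\frac{\bar G}{4c}+2Fb .
\end{equation*}
Hence $\delta B\ge\bar G/4-2cFb-c_0$. Here $\bar G=2WF\ell$, and $B\le6(W+1)Fb$ because $K\le2$. Letting $W\to\infty$ yields $\delta\ge\ell/(12b)\ge1/(1200c)$.
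\qed

For $\max\{\theta^{-1/2},1/b\}\le\delta\le1$ and $w\le\tau$, the smallest achievable $c\ge1$ is therefore $\Theta(1/\delta)$. Algorithm $A_\delta$ attains this order without using predictions or the value of $F$.

\section{Related Work}
\label{sec:related}

The closest work is that of Wang, Li, and Liang \cite{wang13,wang15}, from which we take the model, the prediction window, and the algorithms $A_\beta$ and $A_z$. With at most one instance, their problem is a slotted Bahncard problem, for which the optimal ratios are $2-\alpha$ deterministically and $e/(e-1+\alpha)$ with randomization \cite{bahncard,tcp}. They observe that time multiplexing prevents a decomposition into single-instance problems, in contrast to server provisioning \cite{lu}. Our results quantify this obstacle. An exact decomposition by demand levels would give a constant ratio above any base load.

Several reservation lengths lead to the parking permit problem \cite{meyerson}. Coester and Turoczy \cite{coester} recently determined its deterministic ratio exactly and its randomized ratio up to an additive constant. Versions with many instances are studied in \cite{hu,delima}, and short-term predictions for the Bahncard problem in \cite{zhao}. These works measure the total cost, on which one reservation type admits a constant ratio. We are not aware of earlier bounds for the excess over a base load. On the practical side, Stokely {\em et al.} \cite{stokely} describe staggering the expiry dates of cloud commitments and evaluate it on production workloads.

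Several ingredients have precedents. Geometric scales of equal expected value underlie logarithmic lower bounds in interval scheduling and call control \cite{lipton,awerbuch}. Counting rejected instead of accepted requests is studied by Blum, Kalai, and Kleinberg \cite{blum}. Pulling a renewal gradually toward the demand resembles the movement of servers in Double Coverage \cite{chrobak}. Albers and Quedenfeld \cite{albers} prove lower bounds that survive any finite prediction window for data-center right-sizing. What is particular to our setting is that the base load itself supplies $F$ movable renewal dates, and that their number determines the exponent.

\section{Concluding Remarks and Future Work}
\label{sec:conclusion}

The constant-factor guarantee for online multi-instance reservation cannot, uniformly over prices, be confined to the uncertain part of the bill. For a fixed base load $F$ and sufficiently large $b$, the best factor on that part is $\Theta(\min\{1/\alpha,\theta^{F/(F+1)}\})$. As $F$ and $b$ grow with $\theta$ fixed, it tends to the ratio of Base-only.

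Two questions remain. First, our constants are not uniform in $F$. Base-only is within a factor 2 of $\Gamma_F$ when $F+1\ge\log_2\theta$, but for smaller $F$ a gap of $O(F^3)$ remains. Second, the lower bounds are asymptotic. At the prices used in \cite{wang13}, where $\theta\approx5.2$, $b\approx1683$, and $\Gamma_\infty\approx1.71$, they do not determine the optimal ratio. It would be useful to know how large $b$ must be before Base-only is nearly optimal.

\begin{thebibliography}{99}
\bibitem{wang13} W.~Wang, B.~Li, and B.~Liang, ``To reserve or not to reserve: Optimal online multi-instance acquisition in IaaS clouds,'' in {\em Proc. ICAC}, 2013. arXiv:1305.5608.
\bibitem{wang15} W.~Wang, B.~Liang, and B.~Li, ``Optimal online multi-instance acquisition in IaaS clouds,'' {\em IEEE Trans. Parallel Distrib. Syst.}, 2015.
\bibitem{bahncard} R.~Fleischer, ``On the Bahncard problem,'' {\em Theoret. Comput. Sci.}, 2001.
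\bibitem{lipton} R.~J. Lipton and A.~Tomkins, ``Online interval scheduling,'' in {\em Proc. SODA}, 1994.
\bibitem{awerbuch} B.~Awerbuch, Y.~Bartal, A.~Fiat, and A.~Ros\'en, ``Competitive non-preemptive call control,'' in {\em Proc. SODA}, 1994.
\bibitem{tcp} A.~R. Karlin, C.~Kenyon, and D.~Randall, ``Dynamic TCP acknowledgment and other stories about $e/(e-1)$,'' {\em Algorithmica}, 2003.
\bibitem{lu} T.~Lu, M.~Chen, and L.~L.~H. Andrew, ``Simple and effective dynamic provisioning for power-proportional data centers,'' {\em IEEE Trans. Parallel Distrib. Syst.}, 2013.
\bibitem{meyerson} A.~Meyerson, ``The parking permit problem,'' in {\em Proc. FOCS}, 2005.
\bibitem{coester} C.~Coester and A.~Turoczy, ``Primal-dual online algorithms for the parking permit problem,'' arXiv:2607.08262, 2026.
\bibitem{hu} X.~Hu, A.~Ludwig, A.~Richa, and S.~Schmid, ``Competitive strategies for online cloud resource allocation with discounts: The 2-dimensional parking permit problem,'' in {\em Proc. ICDCS}, 2015.
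\bibitem{delima} M.~S. de~Lima, M.~C. San~Felice, and O.~Lee, ``On generalizations of the parking permit problem and network leasing problems,'' {\em Electron. Notes Discrete Math.}, 2017.
\bibitem{zhao} H.~Zhao, X.~Tang, P.~Chen, and S.~Deng, ``Learning-augmented algorithms for the Bahncard problem,'' in {\em Proc. NeurIPS}, 2024.
\bibitem{stokely} M.~Stokely, N.~Nadgir, J.~Peele, and O.~Kostakis, ``Shaved Ice: Optimal compute resource commitments for dynamic multi-cloud workloads,'' in {\em Proc. ICPE}, 2025.
\bibitem{blum} A.~Blum, A.~Kalai, and J.~Kleinberg, ``Admission control to minimize rejections,'' in {\em Proc. WADS}, 2001.
\bibitem{chrobak} M.~Chrobak, H.~Karloff, T.~Payne, and S.~Vishwanathan, ``New results on server problems,'' {\em SIAM J. Discrete Math.}, 1991.
\bibitem{albers} S.~Albers and J.~Quedenfeld, ``Optimal algorithms for right-sizing data centers,'' extended version, arXiv:1807.05112, 2018.
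\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:normal}}
\label{app:normal}

Extend the schedule by $N(t)=n+F$ for $t>T$, and let $T'=T+\tau$. The extended schedule uses no on-demand instances in $(T,T']$, and $\sum_{t\le T'}x_t=\tau(n+F)$. Define $N'(t)=0$ for $t\le0$, and
\begin{equation*}
N'(t)=\max\{N(t),\ N'(t-\tau)+F\},\qquad t\ge1 .
\end{equation*}
By induction, $N'$ is nondecreasing. The first two properties are immediate. For $t>T'$, we have $N(t)=N(t-\tau)\le N'(t-\tau)$, so $x'_t=F$. Only hours up to $T'$ therefore contribute to $V$ and $U$.

Let $\xi_t=N'(t)-N(t)\ge0$, so that $x'_t=x_t+\xi_t-\xi_{t-\tau}$. We claim that
\begin{equation*}
(d_t-x'_t)^+\le(d_t-x_t)^++\xi_{t-\tau}-\xi_t .
\end{equation*}
If $\xi_t=0$, this follows from $\xi_{t-\tau}\ge0$. If $\xi_t>0$, then $x'_t=F\le d_t$, so the left side equals $d_t-x_t+\xi_{t-\tau}-\xi_t$.

Let $\Xi=\sum_{T<t\le T'}\xi_t\ge0$. Summing over $1\le t\le T'$ gives
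\begin{equation*}
U\le o-\Xi,\qquad V=\tau n-FT+\Xi .
\end{equation*}
Since $\theta>1$, we conclude that $V/\theta+U\le bn-FT/\theta+o$, which is \eqref{eq:normal}.
\qed

\section{Proof of Lemma~\ref{lem:epoch}}
\label{app:epoch}

Let $U_e$ be the shortfall of $N'$ during the rounds of the epoch, and call the $\tau$ hours before the epoch round 0. By hypothesis, $N'$ makes exactly $F$ reservations in every round, including round 0.

In a given round of the epoch, let $q_1\le\dots\le q_F$ be the hours of these reservations, and let $\bar q_1\le\dots\le\bar q_F$ be those of the previous round. At hour $v$, let $g$ and $h$ be as in Algorithm~\ref{alg:renew}, and put
\begin{equation*}
h_1=|\{j:\bar q_j\le v\}|,\qquad h_2=|\{j:q_j\le v\}| .
\end{equation*}
Then $N'$ has $F-h_1+h_2$ active reservations. This is at least $F$ for every $v$, so $q_j\le\bar q_j$ for all $j$. The shortfall of $N'$ at this hour is at least $(h_1+g-h_2)^+$.

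Call a unit with label $j$ {\em premature} if $j>h_2$, that is, if $j>F$ or $v<q_j$. Say that chain $i$ is {\em caught} at this hour if $h_1<i\le\min\{h,h_2\}$, that is, if
\begin{equation}
\label{eq:caught}
\bar y_i\le v\quad\text{and}\quad q_i\le v<\bar q_i .
\end{equation}

{\bf Step 1: Bounding the premature units in an hour.} Their number is the positive part of
\begin{equation*}
h+g-\max\{h,h_2\}=(h_1+g-h_2)+(\min\{h,h_2\}-h_1).
\end{equation*}
It is thus at most the shortfall at this hour plus the number of chains caught at this hour. Every caught chain has index at most $h$, which is smaller than every label used at this hour.

{\bf Step 2: Bounding how often a chain is caught.} Fix $i$. Since $q_i$ does not increase from round to round, \eqref{eq:caught} holds for a given $v$ in at most one round. Suppose it holds. The epoch began with $y_i=\tau+1>v$, and now $\bar y_i\le v$. So in an earlier round, a unit with label $i$ moved $y_i$ from above $v$ to at most $v$.

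That unit arrived at an hour $v'\le v$ of its round. In that round, the $i$th reservation of $N'$ was made no earlier than hour $\bar q_i>v'$, so the unit was premature. One move passes at most $\lambda$ values of $v$. Hence chain $i$ is caught at most $\lambda$ times for each premature unit with label $i$.

{\bf Step 3: Summing over the chains.} For $0\le j\le F$, let $S_j$ count the premature units of the epoch with label at most $j$. Let $S_{F+1}$ count all its premature units. Steps 1 and 2 give $S_0=0$ and
\begin{equation*}
S_j\le U_e+\lambda S_{j-1},\qquad j=1,\dots,F+1 .
\end{equation*}
Therefore $S_{F+1}\le(1+\lambda+\dots+\lambda^F)U_e\le(F+1)\lambda^FU_e$.

A miss with label $j>F$ is premature. A miss with label $j\le F$ lowers $y_j$ by exactly $\lambda$, and each $y_j$ falls by at most $\tau$ in the epoch. There are thus at most $F\tau/\lambda$ misses of the second kind. The completed epoch has at least $Z=2F\tau/\lambda$ misses, so $S_{F+1}\ge F\tau/\lambda$. Since $\lambda^{F+1}\le\theta$,
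\begin{equation*}
U_e\ge\frac{F\tau}{(F+1)\lambda^{F+1}}\ge\frac{\tau}{2\theta}=\frac b2 .
\end{equation*}
\qed

\end{document}
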